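\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{prob}{Problem}

\title{On Satisfying Resilient Boolean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An instance of a constraint satisfaction problem is $r$-resilient if every
assignment to at most $r$ of its variables extends to a solution. Kun and
Reyzin determined when resilient $k$-SAT instances are hard to solve, and asked
where the boundary lies for other constraint problems. We locate it for every
finite Boolean constraint language and every fixed $r$. Discard the constraints
that are not $r$-resilient on their own. If the rest fall into one of
Schaefer's six classes then $r$-resilient instances can be solved in polynomial
time, and otherwise solving them is NP-hard. We derive this from a stronger
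theorem: every finite Boolean language outside Schaefer's classes remains
NP-hard on instances in which any $r$ variables are restricted only by a forest
of constraints. Unless $\mathrm{P}=\mathrm{NP}$, both results fail on every
larger finite domain, where we give NP-complete problems that resilience makes
easy without excluding any of their relations.
\end{abstract}

\section{Introduction and related work}

A satisfiable instance of a hard problem may have so many solutions that it
survives any small attack. Kun and Reyzin~\cite{KR14} call such instances
\emph{resilient}, and they ask how much resilience is needed before a solution
becomes easy to find. For satisfiability the attack consists of fixing the
values of $r$ variables. They proved that for $k\ge3$ it is NP-hard to satisfy
an $r$-resilient $k$-CNF formula whenever $r<k$, that is, whenever a single
clause survives the attack. They left the study of resilience for other
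constraint satisfaction problems (CSPs) open.

We answer their question for all finite Boolean constraint languages. Resilience
has one obvious effect: a constraint that can be falsified by fixing $r$
variables cannot occur in an $r$-resilient instance. As $r$ grows the usable
part of the language shrinks, and it may become tractable. Our dichotomy
(Theorem~\ref{thm:dichotomy}) says that over the Boolean domain this is the
\emph{only} way in which a fixed amount of resilience leads to a polynomial-time
algorithm, unless $\mathrm{P}=\mathrm{NP}$.

The proof for $k$-SAT widens and splits clauses, operations which have no
counterpart for a general relation. A general relation may also have no slack
at all. Fixing $t$ variables of the constraint ``exactly $t$ of these $2t$
variables are true'' can determine all the others, and no solution survives a
single flip. The usual way to treat all relations at once is to build gadgets
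that force a variable to be constant, or force two variables to be equal or
opposite. A single such gadget destroys $2$-resilience.

We therefore prove that hardness never needs small sets of variables to be
correlated, beyond what trees of constraints impose. Call a satisfiable instance
\emph{$r$-treelike} if the possible values of any $r$ variables are exactly
those allowed by some acyclic subinstance. For every finite Boolean language on
the hard side of Schaefer's dichotomy, and every fixed $r$, it is NP-hard to
distinguish $r$-treelike instances from unsatisfiable ones
(Theorem~\ref{thm:treelike}). Here $r$ may be far larger than the arity of the
relations. The theorem also applies when the attack is the addition of
constraints, provided that forests survive it.

One might expect the same over any finite domain, but this is where resilience
starts to help (Theorem~\ref{thm:larger}). With three values there is an
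NP-complete language whose relations are all $1$-resilient and whose
$1$-resilient instances are easy. With four values the relations can be made
$r$-resilient for any prescribed $r$.

The rest of this section discusses earlier work. Section~\ref{sec:prelim} gives
the definitions, states the two Boolean theorems, and derives the dichotomy from
the theorem on treelike instances. The latter is proved in
Sections~\ref{sec:parity} and~\ref{sec:noparity}. Section~\ref{sec:larger}
treats larger domains, and Section~\ref{sec:open} lists some questions.

\subsection{Related work on resilience}

Resilient formulas also appear in work of Gottlob~\cite{Got12}, who calls them
supersymmetric and proves hardness for clauses of width $3r+3$. Abramsky,
Gottlob and Kolaitis~\cite{AGK13} and Jackson~\cite{Jac15} study \emph{robust
satisfiability}, in which only locally compatible partial assignments are
required to extend. They prove hardness for small $r$ and particular problems,
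including 3-SAT, not-all-equal 3-SAT and 1-in-3 SAT. Ham~\cite{Ham17} classifies
a version of this notion for all Boolean languages when $r=2$.

The closest general result is the All or Nothing Theorem of Ham and
Jackson~\cite{HJ17}. It applies over any finite domain to languages on the hard
side of the CSP dichotomy that are cores, meaning that all their endomorphisms
are bijective. For each $r$ it provides a finite set of primitive positive
formulas such that it is NP-hard to distinguish unsatisfiable instances from
those in which every assignment to $r$ variables \emph{compatible with these
formulas} extends. The formulas record the correlations created by the gadgets
of the reduction, so the instances need not be even $1$-resilient.
Theorem~\ref{thm:treelike} shows that in the Boolean case only the correlations
caused by forests need to be exempted. The difference is real: our three-valued
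language is a core to which the All or Nothing Theorem applies, and yet its
resilient instances are easy.

\subsection{Previous work on constraint satisfaction}

Schaefer~\cite{Sch78} proved that every finite Boolean language gives a problem
that is in P or NP-complete. Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20} extended
this to all finite domains. These theorems do not classify the problem under a
promise on the set of solutions.

Our proofs borrow several tools. Feder and Vardi~\cite{FV98} showed, by a
randomized reduction, that a CSP is no easier on instances of large girth, and
we use the deterministic version due to G\'abor Kun~\cite{Kun13}. Large girth
alone does not make an instance treelike, since such an instance can have a
unique solution. In Section~\ref{sec:parity} we use Tseitin's encoding of
parity~\cite{Tse68} on expanders, as in Urquhart~\cite{Urq87}. The idea of
hiding a value among shares so that any $r$ of them are unconstrained comes from
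secret sharing and private circuits~\cite{ISW03}. The four-valued algorithm of
Section~\ref{sec:larger} adapts the coloring by first nonzero digit from the
proof of Rado's theorem~\cite{GRS90}.

\section{Resilient constraint satisfaction and its classification}
\label{sec:prelim}

\subsection{Problem definition and remarks}

A \emph{language} $\Gamma$ is a finite set of nonempty relations on a finite
domain. The domain is $\{0,1\}$ until Section~\ref{sec:larger}. A
\emph{$\Gamma$-instance} consists of variables and constraints, each of which
applies a relation of $\Gamma$ to a tuple of variables, possibly with
repetitions. We write $\mathrm{CSP}(\Gamma)$ for the problem of deciding whether
such an instance has a solution. Throughout, $\Gamma$ and $r\ge1$ are fixed.

\begin{prob}[resilient CSP]
An instance is \emph{$r$-resilient} if every assignment to at most $r$ of its
variables extends to a solution. The problem \emph{$r$-resilient
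$\mathrm{CSP}(\Gamma)$} asks for a solution of a given $r$-resilient
$\Gamma$-instance.
\end{prob}

Our hardness results show that it is NP-hard to distinguish resilient instances
from unsatisfiable ones. This implies hardness of the search problem, since one
can run a solver for its allotted time and check the output.

A Boolean language is \emph{Schaefer} if one of the following six properties is
shared by all its relations: containing the all-zero tuple, containing the
all-one tuple, or being definable by Horn clauses, by dual Horn clauses, by
clauses of width at most two, or by linear equations modulo $2$. For such a
language a solution can be found in polynomial time whenever one exists. For
every other Boolean language $\mathrm{CSP}(\Gamma)$ is
NP-complete~\cite{Sch78}.

A relation is \emph{full} if it contains all tuples of its arity, and
\emph{$r$-full} if its projection onto any set of at most $r$ coordinates is
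full. Let $\Gamma_r$ be the set of $r$-full relations that can be obtained from
relations of $\Gamma$ by identifying coordinates (possibly none).

An instance is \emph{acyclic} if the bipartite incidence graph of its variables
and constraints is a forest. A variable repeated within a constraint counts as a
cycle. We often use the fact that the union of two acyclic instances with at
most one common variable is acyclic.

\begin{definition}
An instance is \emph{$r$-treelike} if it is satisfiable and, for every set $S$
of at most $r$ variables, there is an acyclic set $F$ of its constraints such
that every assignment satisfying $F$ agrees on $S$ with a solution of the whole
instance.
\end{definition}

\subsection{Observations}

\begin{obs}\label{obs:usable}
Every constraint of an $r$-resilient $\Gamma$-instance, viewed as a relation on
its distinct variables, belongs to $\Gamma_r$. Conversely, every
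$\Gamma_r$-instance can be written as a $\Gamma$-instance with the same
variables and solutions.
\end{obs}

This is immediate from the definitions. The next observation connects treelike
instances to resilient ones, and holds over any domain.

\begin{obs}\label{obs:forest}
If all relations of $\Gamma$ are $r$-full, then every acyclic $\Gamma$-instance
is $r$-resilient. Hence so is every $r$-treelike $\Gamma$-instance.
\end{obs}
\begin{proof}
We use induction on the number of constraints. Fix at most $r$ variables and
remove a constraint $C$. The variables of $C$ now lie in distinct components. By
induction, solve each component that contains a fixed variable. This gives
values to at most $r$ variables of $C$, and we complete them to a tuple
satisfying $C$. Each remaining component has at most one prescribed variable,
and is solved by induction. \qed
\end{proof}

A \emph{projection of $\Gamma$} is the projection of one of its relations onto a
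nonempty set of coordinates. We impose a projection with a single constraint, by
putting fresh variables in the other coordinates. A tuple $v$ is
\emph{critical} for a relation $P$ if $v\notin P$ but flipping any one
coordinate of $v$ gives a tuple of $P$.

\begin{obs}\label{obs:critical}
Suppose $\Gamma$ is not Schaefer.
\begin{enumerate}
\item[(a)] Some projection of $\Gamma$ of arity at least $3$ has a critical
tuple.
\item[(b)] For each $b\in\{0,1\}$ there is an acyclic $\Gamma$-instance $N_b$
with at least two distinguished variables, such that $(b,\dots,b)$ is critical
for the projection of its solution set onto those variables.
\end{enumerate}
\end{obs}
\begin{proof}
Let $R\in\Gamma$ and $t\notin R$. Take a minimal set of coordinates on which $t$
agrees with no tuple of $R$. The restriction of $t$ to this set is critical for
the corresponding projection. So $R$ is defined by the clauses that exclude
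critical tuples of its projections. These clauses cannot all have width at most
two, which gives (a).

For (b) we may assume $b=1$ by symmetry. Some relation omits the all-one tuple,
so some projection has $(1,\dots,1)$ as a critical tuple. If its arity is at
least two we are done. Otherwise it is the unary relation $\{0\}$. Since the
clauses above are not all dual Horn, some projection $P$ has a critical tuple
$v$ with at least two ones. Impose $P$, impose $\{0\}$ on each coordinate where
$v$ is zero, and distinguish the other coordinates. \qed
\end{proof}

\subsection{The classification}

A \emph{parity relation} is a relation of the form
$x_1+\dots+x_k\equiv c\pmod2$ with $k\ge3$.

\begin{thm}\label{thm:treelike}
Let $\Gamma$ be a finite Boolean language that is not Schaefer, and let
$r\ge1$. It is NP-hard to distinguish $r$-treelike $\Gamma$-instances from
unsatisfiable ones.
\end{thm}

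We prove this in Proposition~\ref{propn:parity} when some projection of $\Gamma$
is a parity relation, and in Proposition~\ref{propn:noparity} when none is. Both
reductions are deterministic and many-one.

\begin{thm}\label{thm:dichotomy}
Let $\Gamma$ be a finite Boolean language and let $r\ge1$. If $\Gamma_r$ is
Schaefer, then $r$-resilient $\mathrm{CSP}(\Gamma)$ is solvable in polynomial
time. Otherwise it is NP-hard, even to distinguish $r$-resilient
$\Gamma$-instances from unsatisfiable ones.
\end{thm}
\begin{proof}
By Observation~\ref{obs:usable} we may work with $\Gamma_r$-instances. In the
first case use Schaefer's algorithms. In the second apply
Theorem~\ref{thm:treelike} to $\Gamma_r$. Its $r$-treelike instances are
$r$-resilient by Observation~\ref{obs:forest}. \qed
\end{proof}

Clauses of width $k$ are $(k-1)$-full, so we recover the theorem of Kun and
Reyzin on $k$-SAT. For $t\ge2$, the problem ``exactly $t$ of $2t$'' remains
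NP-hard on $t$-resilient instances, although a single constraint is not
$(t+1)$-resilient. The easy side need not be vacuous as it is for $k$-SAT. The
language consisting of ternary not-all-equal and $x_1+x_2+x_3+x_4\equiv1$ is
NP-hard for $r\le2$, and at $r=3$ it becomes linear algebra.

\section{NP-hardness with a parity projection}\label{sec:parity}

In this section some projection $Q$ of $\Gamma$ is the relation
$x_1+\dots+x_k\equiv c$, where $k\ge3$, and sums of bits are taken modulo $2$.
We will replace each constraint by many disjoint copies of itself, and represent
its intended tuple as a sum over copies. For this we need long equations whose
auxiliary variables create no new correlations. They come from the following
graphs.

\begin{lemma}[long equations]\label{lemma:graph}
Let $\ell\ge2$ be even. There is a connected graph $H$ with an even number of
vertices, of which $\ell$ have degree $k-1$ (the \emph{ports}) and the rest have
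degree $k$, with the following property. Every set $A_0$ of at most $r$ vertices
is contained in a set $A$ such that
\begin{enumerate}
\item[(i)] $H-A$ is nonempty and connected, and
\item[(ii)] $H[A]$ is a forest with at most $|A_0|$ components, each containing
at most one port.
\end{enumerate}
\end{lemma}
\begin{proof}
There is a constant $h>0$ such that for every $g$ there are $k$-regular graphs
of girth greater than $g$ and arbitrarily large even order $N$, in which every
set $U$ of at most $N/2$ vertices has at least $h|U|$ outgoing edges. Indeed, a
random $k$-regular graph has this expansion with probability tending to
one~\cite{Bol88}, and has this girth with probability bounded away from
zero~\cite{Bol80}.

Put $B=\lceil(kr+\ell)/h\rceil$ and $g=r+B+1$, and take such a graph with $N$
sufficiently large. Obtain $H$ by deleting $\ell/2$ edges at pairwise distance
greater than $g$. Any two ports are at distance at least $g$ in $H$.

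A union $U$ of components of $H-A_0$ has at most $kr+\ell$ outgoing edges in the
original graph. Thus $|U|\le B$ or $|U|>N/2$. If every component had at most $B$
vertices, some union would have size in $(B,2B]$, which is impossible. So one
component has more than $N/2$ vertices, and the others have at most $B$ vertices
in total. Let $A$ be the complement of the large component. Then (i) holds.
Since $|A|<g$, the graph $H[A]$ has no cycle and no path between two ports.

For $A_0=\emptyset$, the forest $H[A]$ is a union of components of $H$. As $H$
has minimum degree at least two, $A$ is empty and $H$ is connected. For general
$A_0$, a component of $H[A]$ that missed $A_0$ would have no neighbor outside
itself. So every component of $H[A]$ meets $A_0$, which gives (ii). \qed
\end{proof}

The \emph{equation gadget} has a variable for each edge of $H$ and a
\emph{terminal} variable for each port. At each vertex we impose $Q$ on the
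incident edges, together with the terminal if the vertex is a port. Since $H$
has even order, adding up these equations shows that the terminals sum to zero
in every solution.

The converse holds in a strong form. Let $A$ be as in the lemma. Suppose we have
values for the terminals that sum to zero, and values for the variables of the
constraints at $A$ that, together with the terminals, satisfy those constraints.
\emph{Then these values extend to a solution of the gadget.} The remaining
equations prescribe, for each vertex of $H-A$, the sum of its incident edges in
$H-A$. Adding all equations as before shows that the prescribed sums add up to
zero. Since $H-A$ is connected, they can be met using the edges of a spanning
tree, working inward from the leaves.

We also need the finite unions theorem~\cite[Section~3.4]{GRS90}. Call a family
of subsets of $[n]$ a \emph{cube} if it consists of the $2^{r+1}-1$ nonempty
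unions of $r+1$ pairwise disjoint nonempty sets. The theorem states that for all
$r$ and $q$ there is an $n$ such that every $q$-coloring of the nonempty subsets
of $[n]$ has a monochromatic cube.

\begin{propn}\label{propn:parity}
Theorem~\ref{thm:treelike} holds if some projection of $\Gamma$ is a parity
relation.
\end{propn}
\begin{proof}
We reduce from $\mathrm{CSP}(\Gamma)$. Fix $n$ as above for
$q=\max_{R\in\Gamma}|R|$. Given an instance $\varphi$, construct $\psi$ as
follows. For each constraint $C$ of $\varphi$ and each nonempty $T\subseteq[n]$,
apply the relation of $C$ to fresh distinct variables
$x_{C,T,1},x_{C,T,2},\dots$. Call this constraint the \emph{cell} $(C,T)$.
Whenever two distinct positions $(C,i)$ and $(C',i')$ hold the same variable of
$\varphi$, impose
\begin{equation}\label{eq:cube}
   \sum_{T\in V}x_{C,T,i}=\sum_{T\in V'}x_{C',T,i'}
\end{equation}
for all cubes $V,V'$. Each such equation gets its own gadget, with
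$\ell=2(2^{r+1}-1)$. The construction takes polynomial time because $n$ and $H$
are fixed.

\emph{Soundness}. Suppose $\psi$ has a solution. For each $C$, color each set
$T$ by the tuple on the cell $(C,T)$. Choose a monochromatic cube, and let $t_C$
be its color. A cube has odd size, so the tuples on this cube sum to $t_C$. By
(\ref{eq:cube}) the tuples $t_C$ agree on all occurrences of each variable.
Hence they define a solution of $\varphi$.

\emph{Freedom of the cells}. Now let $\sigma$ be a solution of $\varphi$, and
write $\sigma(C)$ for its tuple on $C$. We claim that any choice of satisfying
tuples on at most $r$ cells extends to satisfying tuples on all cells for which
every equation (\ref{eq:cube}) holds.

Fix $C$, and let $(C,T_1),\dots,(C,T_s)$ be its prescribed cells, where
$s\le r$. There is a set $J\subseteq[n]$ of size at most $r$ on which
$\emptyset,T_1,\dots,T_s$ have distinct traces: add elements one at a time, each
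increasing the number of traces. Give the cell $(C,T)$ the tuple prescribed for
$(C,T_j)$ if $T\cap J=T_j\cap J$ for some $j$, and the tuple $\sigma(C)$
otherwise. In any cube, one of the $r+1$ disjoint generating sets misses $J$.
Call it $W$. The members of the cube other than $W$ fall into pairs
$\{U,U\cup W\}$, whose tuples are equal and cancel. The cell $(C,W)$ has the
tuple $\sigma(C)$. So every cube sums to $\sigma(C)$, and the claim follows. In
particular $\psi$ is satisfiable.

\emph{The forest}. Let $S$ be a set of at most $r$ variables of $\psi$. For each
variable of $S$ that lies in a cell, select that cell. For each other variable
of $S$, mark one gadget vertex whose constraint contains it. In each gadget
enlarge the set $A_0$ of marked vertices to a set $A$ as in
Lemma~\ref{lemma:graph}. For each port in $A$, select the cell containing its
terminal. By (ii), at most $r$ cells are selected altogether.

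Let $F$ consist of the selected cells and the constraints at the sets $A$. The
cells are disjoint, and each component of each $H[A]$ gives an acyclic instance
sharing at most one variable with the rest of $F$. So $F$ is acyclic. Take an
assignment satisfying $F$, and keep its values on the variables occurring in
$F$, which include $S$. Extend it to all cells by the claim. The terminals of
every gadget now sum to zero, so the assignment extends to all gadgets. \qed
\end{proof}

\section{NP-hardness without a parity projection}\label{sec:noparity}

In this section $\Gamma$ is not Schaefer and none of its projections is a parity
relation. We show that trees of constraints then have slack, even if single
constraints have none. This lets us build acyclic tests that reject a bad
assignment, but accept good assignments even after any one input is flipped.

\subsection{Gates and tests}

A \emph{gate} is an acyclic $\Gamma$-instance with distinct \emph{input}
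variables and an \emph{output} variable, such that every assignment to the
inputs extends to a solution. A lone variable, serving as both input and output,
is the \emph{trivial} gate. On a given input a gate is \emph{free} if both
output values are possible, and it \emph{forces} $b$ if only $b$ is possible.

Suppose a relation is defined by an acyclic instance with distinguished
variables. To \emph{feed} gates into it, we choose one distinguished variable as
the new output, and identify the others with the outputs of disjoint copies of
the gates. The result is acyclic. In each use we will check that it is a gate.

Let $Y$ be a finite set. If the inputs of a gate are labeled by elements of $Y$,
with repeated labels allowed, then each assignment in $\{0,1\}^Y$ determines an
input to the gate. Fix $\beta\in\{0,1\}^Y$. For a nonempty set
$G\subseteq\{0,1\}^Y$, a \emph{$b$-signal for $G$} is a labeled gate that forces
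$b$ on $\beta$ and is free on every $\gamma\in G$. Put
\[
   \Pi(\gamma,\beta)=\{(\gamma(y),\beta(y)):y\in Y\},
\]
and say $\gamma$ is \emph{far from} $\beta$ if $\Pi(\gamma,\beta)$ contains
$(1,0)$ and at least two other pairs. In that case $\beta$ takes both values.

\begin{lemma}[signals]\label{lemma:signals}
After possibly exchanging $0$ and $1$ throughout $\Gamma$, the following holds.
For every $Y$, every $\beta\in\{0,1\}^Y$, and every nonempty set $G$ of
assignments far from $\beta$, there are both a $0$-signal and a $1$-signal for
$G$.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:critical}(a), some projection $P$ of arity at least
three has a critical tuple. The neighbors of this tuple show that any two
coordinates of $P$ take at least three joint values. Let $Q$ be the projection
of $P$ onto a minimal set of coordinates on which it is not full, and let $k$ be
its arity. Then $k\ge2$ and $Q$ is $(k-1)$-full. If $k=2$, then $Q$ omits
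exactly one tuple. Whether we exchange $0$ and $1$ will depend only on $Q$.

We give three constructions: a \emph{seed}, which is a signal for a single
$\gamma$; a \emph{flip}, which turns a $b$-signal into a $(1-b)$-signal; and a
\emph{union}, which combines signals for $G_1$ and $G_2$ into signals for
$G_1\cup G_2$. The lemma then follows by induction on $|G|$.

\medskip
\emph{Case 1: $Q$ omits exactly one tuple $v$}. We may assume $v_1=0$, by
exchanging $0$ and 1 if necessary. All signals in this case will be
\emph{one-sided}, meaning that a $b$-signal allows the output $b$ on every
input.

For the seed use $Q$ with its last coordinate as output. Label the first input
by some $y$ with $(\gamma(y),\beta(y))=(1,0)$, and label each other input $j$ by
an element with $\beta$-value $v_j$. This is a one-sided $(1-v_k)$-signal for
$\{\gamma\}$.

For the flip, feed copies of a one-sided $b$-signal into $N_b$. All copies can
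always output $b$, so the new output can always be $1-b$. On $\beta$ all copies
must output $b$, so $1-b$ is forced. If the copies are free, one of them can
output $1-b$ while the others output $b$, and this allows the new output $b$.

For the union let $w$ be a critical tuple of $P$, of length $m\ge3$, and use the
last coordinate of $P$ as output. Feed a one-sided $w_1$-signal for $G_1$ into
the first coordinate, and a one-sided $w_j$-signal for $G_2$ into coordinate $j$
for $1<j<m$. The output $1-w_m$ is always possible, and it is forced on $\beta$.
On $G_1\cup G_2$ at least one of the signals is free, so $w_m$ is possible too.
A flip gives the signal of the other type.

\medskip
\emph{Case 2: $Q$ omits at least two tuples}. Then $k\ge3$, so by assumption $Q$
is not defined by a parity equation. Since $Q$ is $(k-1)$-full, feeding
arbitrary gates into $Q$ produces a gate. For the same reason, \emph{the new
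gate is free whenever one of the gates fed into it is free}: whatever the other
$k-1$ coordinates are, the free gate can complete them to a tuple of $Q$.

For the union, note that two omitted tuples differ somewhere. So for each $b$
there are an omitted tuple $v$ and a coordinate $z$ with $v_z=1-b$. Use $z$ as
output, and feed a $v_j$-signal into each coordinate $j\ne z$, using one signal
for $G_1$ and the others for $G_2$. This gives a $b$-signal for $G_1\cup G_2$.

We can flip a $b$-signal provided that some omitted tuple $v$ has two entries
equal to $b$. Use one of these coordinates as output and feed the signal into
the other. Into each remaining coordinate $j$ feed a trivial gate whose label
has $\beta$-value $v_j$. It remains to find a seed that can be flipped.

\emph{Case 2a: no omitted tuple has two ones, or none has two zeros}. We may
assume the former. Then some omitted tuple $v$ has exactly one entry $1$. Use
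that coordinate as output, and label all inputs by some $y$ with
$(\gamma(y),\beta(y))=(1,0)$. On $\beta$ the gate forces $0$. On $\gamma$ its
inputs are $k-1\ge2$ ones, so it is free. This $0$-signal can be flipped because
$v$ has at least two zeros.

\emph{Case 2b: some omitted tuple has two ones, and some has two zeros}. Now
every signal can be flipped. Regard $Q$ as a gate with its last coordinate as
output. Some input in $\{0,1\}^{k-1}$ is forcing, since $Q$ is not full. Some
input is free as well. Otherwise $Q$ omits $2^{k-1}$ tuples, no two of which are
adjacent in the $k$-cube. Then every edge of the cube has exactly one omitted
end, and $Q$ is a parity relation.

So there are a free input $u$ and a forcing input $w$ that differ in exactly one
coordinate. Exchanging $0$ and $1$ if necessary, assume that $u$ is $1$ and $w$
is $0$ in this coordinate. Let $\Pi=\Pi(\gamma,\beta)$. To label $Q$ as a seed
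it suffices to find a free input $u'$ and a forcing input $w'$ with
$(u'_j,w'_j)\in\Pi$ for all $j$. If $\Pi$ contains $(0,0)$ and $(1,1)$, take
$(u',w')=(u,w)$. Otherwise $\Pi=\{(1,0),(0,1),(a,a)\}$ for some $a$, so $\Pi$
contains every pair having an entry $a$. Let $\bar a=(a,\dots,a)$. If $\bar a$
is free take $(u',w')=(\bar a,w)$, and if it is forcing take
$(u',w')=(u,\bar a)$. \qed
\end{proof}

Exchanging $0$ and $1$ does not affect Theorem~\ref{thm:treelike}, so from now
on we assume that the conclusion of the lemma holds for $\Gamma$ itself.

A \emph{test} is an acyclic $\Gamma$-instance with distinct labeled input
variables. It \emph{accepts} an input that extends to a solution. It
\emph{robustly accepts} an input if it accepts both that input and every input
obtained by flipping one input variable. Such a flip does not affect other input
variables with the same label.

\begin{lemma}[tests]\label{lemma:tests}
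If $G$ is a nonempty set of assignments far from $\beta$, there is a test that
rejects $\beta$ and robustly accepts every member of $G$.
\end{lemma}
\begin{proof}
Take disjoint copies of a $0$-signal and a $1$-signal for $G$, and identify
their outputs. On $\beta$ they force different values. On $\gamma\in G$ with at
most one input flipped, one of the two signals is unaffected and therefore free.
The other has some possible output, and the free signal can match it. \qed
\end{proof}

\subsection{The reduction}

We use the following theorem of G.~Kun~\cite[Theorem~1]{Kun13}. Here $\to$
denotes the existence of a homomorphism. The girth of a relational structure is
the least number of tuples on a cycle of its incidence graph, where a tuple with
a repeated element is a cycle of length one.

\begin{lemma}[sparse incomparability]\label{lemma:sparse}
Fix a finite relational signature and integers $t,g$. Given a finite structure
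$\mathbf S$, one can construct in polynomial time a structure $\mathbf S'$ of
girth greater than $g$ such that, for every structure $\mathbf T$ with fewer
than $t$ elements, $\mathbf S\to\mathbf T$ if and only if
$\mathbf S'\to\mathbf T$.
\end{lemma}

\begin{propn}\label{propn:noparity}
Theorem~\ref{thm:treelike} holds if no projection of $\Gamma$ is a parity
relation.
\end{propn}
\begin{proof}
We reduce from 3-SAT. The instance will consist of disjoint acyclic cells that
interact only through tests.

\emph{Cells}. Let $Z$ have one constraint for each pair $(R,t)$ with
$t\in R\in\Gamma$, applying $R$ to fresh distinct variables. Let $\rho$ be the
solution of $Z$ that puts $t$ on the constraint $(R,t)$. Since $\Gamma$ is not
Schaefer, no solution of $Z$ is constant.

Choose $R\in\Gamma$ that omits the all-one tuple, and a coordinatewise maximal
$t\in R$. Let $z_0$ be a variable of the constraint $(R,t)$ with $\rho(z_0)=0$,
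and let $z_1$ be any variable with $\rho(z_1)=1$. By the maximality of $t$,
\begin{equation}\label{eq:constants}
  \text{every solution }\beta\ge\rho\text{ of }Z\text{ has }
  \beta(z_0)=0\text{ and }\beta(z_1)=1.
\end{equation}
Let $a_1,\dots,a_m$ be the distinguished variables of $N_1$, where $m\ge2$. Let
$K$ be the disjoint union of $Z$ and $N_1$. A \emph{cell} is a copy of $K$.

\emph{A system of tests}. Apply Lemma~\ref{lemma:tests} with five labels,
$\beta=(0,0,0,0,1)$, and
\[
   G=\{(y_1,y_2,y_3,0,1):(y_1,y_2,y_3)\ne(0,0,0)\}.
\]
Call the result the \emph{clause test}.

Given a 3-CNF formula $\varphi$, take a reference cell, and one more cell for
each variable $p$ of $\varphi$. The variables $a_1$ and $a_2$ of the cell of $p$
stand for the literals $p$ and $\overline p$. We apply tests by substituting
variables of these cells for their labels. For the last two labels of the clause
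test we always substitute $z_0$ and $z_1$ of the reference cell. There are three
kinds of tests.
\begin{enumerate}
\item For each assignment $\beta$ to $Z$ such that $\rho$ is far from $\beta$,
apply to the reference cell a test that rejects $\beta$ and robustly accepts
$\rho$.
\item For each clause of $\varphi$, apply the clause test to its three literals.
\item For each $p$ and each $i\ge3$, apply the clause test to $a_i,a_i,a_i$ in
the cell of $p$.
\end{enumerate}

Suppose $\varphi$ is satisfiable. Put $\rho$ on every copy of $Z$. In the cell
of $p$, set the false literal to $0$ and all other $a_i$ to $1$. This extends to
a solution of $N_1$ because the all-one tuple is critical. Use any solution of
$N_1$ in the reference cell. Then every test accepts robustly.

Conversely, suppose the cells are given solutions of $K$ and every test accepts.
Let $\beta$ be the assignment to $Z$ in the reference cell. By the tests of the
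first kind, $\rho$ is not far from $\beta$. Neither assignment is constant, so
either $(1,0)\notin\Pi(\rho,\beta)$ or $\Pi(\rho,\beta)=\{(1,0),(0,1)\}$. In the
first case $\beta\ge\rho$. In the second $\beta$ is the complement of $\rho$, so
by the definition of $Z$ every relation of $\Gamma$ is closed under
complementation. We may then complement all values, which preserves solutions
and acceptance and makes $\beta=\rho$.

In either case (\ref{eq:constants}) gives $z_0=0$ and $z_1=1$ in the reference
cell. The tests of the third kind now force $a_3=\dots=a_m=1$ in the cell of
each $p$, so its two literals are not both $1$. The tests of the second kind
give every clause a literal with value $1$. Hence $\varphi$ is satisfiable.

\emph{Removing short cycles}. We view the system as a relational structure
$\mathbf S$ whose elements are the cells. There is a relation symbol for each of
the finitely many tests above, together with a specification of which variable
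of $K$ each of its inputs reads. This signature does not depend on $\varphi$.
Each application of a test gives a tuple, listing the cells read by its inputs.

Let $\mathbf T$ and $\mathbf T^*$ be structures whose elements are the solutions
of $K$. A tuple belongs to a relation of $\mathbf T$ if the corresponding test
accepts the values it reads, and to that relation of $\mathbf T^*$ if the test
accepts them robustly. We have shown that
\[
   \varphi\text{ is satisfiable}\ \Longrightarrow\ \mathbf S\to\mathbf T^*,
   \qquad
   \mathbf S\to\mathbf T\ \Longrightarrow\ \varphi\text{ is satisfiable}.
\]
Lemma~\ref{lemma:sparse} gives a structure $\mathbf S'$ of girth greater than
$2r$ for which the same two implications hold.

The output $\psi$ has a cell for each element of $\mathbf S'$. For each tuple of
$\mathbf S'$ it has a fresh copy of the corresponding test, whose inputs are
identified with the specified variables of the listed cells. By the girth
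condition, the inputs of any one test lie in distinct cells. The instance $\psi$
is satisfiable exactly when $\mathbf S'\to\mathbf T$. In particular it is
unsatisfiable if $\varphi$ is.

\emph{The forest}. Suppose $\varphi$ is satisfiable. Then there is an assignment
$\sigma$ of solutions to the cells of $\psi$ that every test accepts robustly,
and $\psi$ is satisfiable. Let $S$ be a set of at most $r$ variables. For each
variable of $S$ that lies in a cell, select that cell. For each other variable
of $S$, select the test containing it and all cells that this test reads. In the
incidence graph of $\mathbf S'$, the selected part has at most $r$ tests and at
most $r$ components.

While some unselected test reads two or more selected cells, select it and all
the cells it reads. As long as at most $2r$ tests are selected, the selected
part has no cycle. So each step reduces the number of components, and the
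process stops after at most $r-1$ steps with a forest.

Let $F$ consist of all constraints of the selected cells and tests. If we add
these pieces along the forest, each shares at most one variable with those
before it. Each piece is acyclic, so $F$ is acyclic. Take an assignment
satisfying $F$, keep its values on the selected cells and tests, and use
$\sigma$ on all other cells. An unselected test has at most one input in a
selected cell. Its input therefore differs in at most one place from an input
that it accepts robustly, so its remaining variables can be set to satisfy it.
This is a solution of $\psi$ with the given values on $S$. \qed
\end{proof}

This completes the proofs of Theorems~\ref{thm:treelike}
and~\ref{thm:dichotomy}.

\section{Algorithms for resilient instances on larger domains}
\label{sec:larger}

Theorem~\ref{thm:dichotomy} says that for Boolean languages $r$-resilient
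$\mathrm{CSP}(\Gamma)$ is as hard as $\mathrm{CSP}(\Gamma_r)$. On larger domains
an algorithm can get more out of the promise.

\begin{thm}\label{thm:larger}
Suppose that $d\ge3$ and $r=1$, or that $d\ge4$ and $r\ge1$. There is a finite
language $\Gamma$ of $r$-full relations on $d$ values such that
$\mathrm{CSP}(\Gamma)$ is NP-complete, but $1$-resilient $\mathrm{CSP}(\Gamma)$,
and hence $r$-resilient $\mathrm{CSP}(\Gamma)$, is solvable in polynomial time.
\end{thm}
\begin{proof}
Replacing a value by several interchangeable copies preserves all the stated
properties. So it is enough to treat $d=3$ and $d=4$.

\emph{Three values}. On $\{\bot,0,1\}$ take the $1$-full relations
\[
   D=\{(\bot,\bot),(0,1),(1,0)\},\qquad
   E=\{(z,x_1,x_2,x_3):z\ne\bot\text{ or some }x_i=1\}.
\]
Given a 3-CNF formula, impose $D(z,z)$, which forces $z=\bot$. Impose
$D(p,\overline p)$ for each pair of opposite literals, and $E(z,x_1,x_2,x_3)$
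for each clause $x_1\vee x_2\vee x_3$. The result is satisfiable exactly when
the formula is, so the problem is NP-complete.

In a $1$-resilient instance every variable can take the value $0$. When it does,
its whole component in the graph of $D$-constraints is properly colored by $0$
and $1$. So this graph is bipartite. Any proper coloring of it by $0$ and $1$
satisfies all the constraints.

\emph{Four values}. We need a linear code $L\subseteq\mathbb F_3^m$ with
$m\ge r+2$ that is $r$-full, and in which every nonzero word has both an entry
$1$ and an entry $2$. Take the row space of a uniformly random $s\times m$
matrix, where $m=3s$. The probability that some nontrivial combination of rows
has no entry $2$ is at most $3^s(2/3)^{3s}=(8/9)^s$. By negation, this event
also covers combinations with no entry $1$. The probability that some $r$
columns are dependent is at most $(3m)^r3^{-s}$. So $L$ exists for large $s$.

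The domain is $\{a_1,a_2,b_1,b_2\}$. Give $a_1$ and $a_2$ the weight $0$, and
give $b_i$ the weight $i\in\mathbb F_3$. Let $R$ consist of the nonconstant
$m$-tuples whose vector of weights lies in $L$. This relation is $r$-full. Given
$r$ values of weight zero, extend them to a nonconstant tuple over
$\{a_1,a_2\}$. Given any other $r$ values, extend their weights to a word of
$L$, which is nonzero and therefore nonconstant.

Every tuple of $R$ contains both $a_1$ and $a_2$, or both $b_1$ and $b_2$. So
the subscripts of a solution give a 2-coloring with no monochromatic constraint.
Conversely, such a coloring gives a solution with values $a_1,a_2$. Hence
$\mathrm{CSP}(\{R\})$ is the $m$-ary not-all-equal problem, which is
NP-complete~\cite{Sch78}.

Now take a $1$-resilient instance. By Gaussian elimination, compute a basis
$u_1,u_2,\dots$ of the space of $\mathbb F_3$-valued assignments that put a word
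of $L$ on every constraint. Each variable $x$ takes the value $b_1$ in some
solution, so some $u_j(x)$ is nonzero. Assign $a_i$ to $x$, where $i$ is the
first nonzero term of $u_1(x),u_2(x),\dots$. For any constraint, consider the
first $u_j$ that does not vanish on it. This vector has an entry $1$ and an
entry $2$ there, and the corresponding variables receive $a_1$ and $a_2$. All
assigned weights are zero, so the constraint is satisfied. \qed
\end{proof}

By Observation~\ref{obs:forest}, these algorithms also solve all $1$-treelike
instances of the two languages. So Theorem~\ref{thm:treelike} does not extend to
any larger finite domain either, unless $\mathrm{P}=\mathrm{NP}$. The
three-valued language is a core. An endomorphism of $D$ is either a bijection or
the constant map to $\bot$, and the latter does not preserve $E$.

\section{Discussion and open problems}\label{sec:open}

For finite Boolean languages the effect of fixing a constant number of variables
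is now completely determined. Our examples leave one small case undecided: is
$r$-resilient $\mathrm{CSP}(\Gamma)$ as hard as $\mathrm{CSP}(\Gamma_r)$ when
there are three values and $r\ge2$?

A classification over all finite domains would have to include approximate graph
coloring. If $\Gamma$ is the edge relation of the disjoint union of $K_3$ and
$K_c$, where $c\ge3$, then the $1$-resilient instances are the 3-colorable
graphs, and solving one amounts to coloring it with $c$ colors. NP-hardness of
that problem for every constant $c$ was announced only recently~\cite{FMW26}. A
more modest question is suggested by the fact that both algorithms of
Section~\ref{sec:larger} use only $1$-resilience. If all relations are $r$-full,
can $r$-resilient instances ever be easier than $1$-resilient ones?

Finally, one can attack an instance by adding a bounded number of constraints of
bounded arity, as Kun and Reyzin add edges to a graph. Such an attack involves a
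bounded set $S$ of variables, and a sufficiently treelike instance survives it
whenever the forest for $S$ does. Thus, for a Boolean language that is not
Schaefer, Theorem~\ref{thm:treelike} gives NP-hardness for every attack of this
kind that all acyclic instances survive. We do not know the complexity in
general when some acyclic instance fails to survive.

\end{document}
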